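\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{usecase}{Use Case}

\title{\Large\bf The Friedkin--Johnsen Model with Memory on Time-Varying Networks:\\ When Does the Comparison Model Decide Stability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raineri, Zino and Proskurnikov proved that the Friedkin--Johnsen model with constant coefficients and one step of memory (FJ-MM) is stable exactly when its memoryless comparison model is, and that both properties amount to a graph condition. We extend this theorem to time-varying weights, susceptibilities and memory. First, we prove the three-way equivalence for memory of unbounded depth with a summable tail. The agents that change their ties must be self-confident and a balance condition must hold, but weights and stubbornness may tend to zero. Every non-summable tail admits a counterexample. Second, for bounded memory and uniformly positive self-weights, we compare the two models with no balance or connectivity assumption. If the comparison model decays at an exponential rate $\alpha$, even non-uniformly, then the FJ-MM decays at a rate of at least $\frac{\alpha}{4}e^{-2c/\alpha}$, where $c$ depends only on the group size, the memory depth and the self-weight bound. Decay as $\exp(-c't/\log t)$ with $c'>c$ already makes the FJ-MM asymptotically stable. Both bounds are optimal up to the constant in the exponent.
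\end{abstract}

\section{Introduction}

Many models of opinion formation let each individual repeatedly average the opinions available to them. Two features of real groups complicate their analysis. Some of the available opinions are old, because they are remembered or relayed by others. Moreover, social ties and the willingness to listen change over time. This paper studies stability when both features are present.

\subsection*{The Friedkin--Johnsen (FJ) Model}

In the FJ model~\cite{FJ}, each agent combines a weighted average of opinions with a fixed innate opinion. With constant coefficients, the model is stable if and only if every agent is connected by a path to an agent who gives positive weight to their innate opinion~\cite{Parsegov}. For time-varying coefficients without memory, sufficient conditions are given in~\cite{PTCF,AA}. They rely on recurring time windows that contain such paths with weights bounded from below.

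\subsection*{The Model Under Study}

Raineri, Zino and Proskurnikov~\cite{RZP} introduced the FJ model with memory and multi-hop influence (FJ-MM). Replacing every past opinion by the current one gives its \emph{comparison model}. For constant coefficients and one step of memory, their Theorem~1 shows that three properties are equivalent: exponential stability of the FJ-MM, exponential stability of the comparison model, and the above graph condition. The two models then have the same limit. They point to time-varying and random memory depth as a direction for further work.

If only the lags vary, the theory of asynchronous iterations and positive systems already shows that stability is insensitive to delays, including a wide class of unbounded ones~\cite{CM,Liu,FCJ}. We let the comparison model vary as well. The equivalence can then fail, since an old opinion can bypass the moments at which the innate opinions act.

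The closest results in this setting concern consensus. Uniform connectivity tolerates bounded delays~\cite{Blondel}. Without delays, connectivity of the graph of persistent ties characterizes consensus under various balance conditions~\cite{HT,SJ,TN,MH}; see also the approximate reciprocity of Parasnis, Franceschetti and Touri~\cite{PFT}. Bounded delays are treated in~\cite{PCC} when nonzero weights are bounded from below, and by Proskurnikov and Calafiore~\cite{PC} under aperiodic quasi-strong connectivity or pairwise reciprocity.

\subsection*{Structure and Contributions of the Paper}

Section~\ref{sec:setup} defines the model and the assumptions.

Section~\ref{sec:stab} proves the three-way equivalence for time-varying models (Theorem~\ref{th:criterion}). It assumes a summable memory tail, self-confidence of the agents that change their ties, and a balance condition in which attachment to innate opinions may replace reciprocity. These assumptions hold automatically in the setting of~\cite[Theorem~1]{RZP}, and none of them can be omitted. The criterion extends to independent random weights and memory depths.

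Section~\ref{sec:rate} removes the balance condition, for bounded memory and uniformly positive self-weights. Theorem~\ref{th:rate} bounds the transient of the FJ-MM directly by that of the comparison model. It follows that stability passes to the FJ-MM whenever the comparison model decays faster than a threshold of the form $\exp(-ct/\log t)$. A two-agent example shows that the order $t/\log t$ cannot be lowered. We know of no earlier result of this kind. Section~\ref{sec:concl} lists what remains open.

\section{Model Definition and Framework}\label{sec:setup}

\subsection{Preliminaries and Notation}

The agents form the set $\mc V=\{1,\dots,n\}$. Vector inequalities are entry-wise, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $u_+=\max\{u,0\}$. Time intervals consist of integers. A set of nodes of a digraph is \emph{globally reachable} if every node belongs to it or has a path to it. We use the elementary bound
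\begin{equation}\label{eq:elem}
\max\{\theta,1-u\}\ge e^{-u/\theta},\qquad u\ge0,\quad 0<\theta\le1,
\end{equation}
which follows from $-\log(1-u)\le u/(1-u)$ for $u\le1-\theta$, and from monotonicity for larger $u$.

\subsection{The Time-Varying FJ and FJ-MM Models}

For each $t\ge1$, let $\Lambda(t)$ be diagonal with entries $\lambda_{ii}(t)\in[0,1]$. Let $W^{(\ell)}(t)$, $\ell\ge1$, be nonnegative matrices whose sum $W(t)$ is row-stochastic.

\begin{definition}
The \emph{time-varying FJ-MM} with innate opinions $s\in\mathbb R^n$ is
\begin{equation}\label{eq:mm}
x(t)=\Lambda(t)\sum\nolimits_{\ell\ge1}W^{(\ell)}(t)x(t-\ell)+(I-\Lambda(t))s,\qquad t>t_0\ge0,
\end{equation}
with a bounded initial history $(x(t))_{t\le t_0}$. Its \emph{comparison model} is
\begin{equation}\label{eq:comp}
x(t)=\bar A(t)x(t-1)+(I-\Lambda(t))s,\qquad \bar A(t):=\Lambda(t)W(t).
\end{equation}
\end{definition}

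We represent the innate opinions by an extra node $0$ and write
\[
a^{(\ell)}_{ij}(t)=\lambda_{ii}(t)w^{(\ell)}_{ij}(t),\qquad a_{ij}(t)=\sum\nolimits_\ell a^{(\ell)}_{ij}(t),\qquad a_{i0}(t)=1-\lambda_{ii}(t).
\]
Any nonnegative numbers $a_{ij}^{(\ell)}(t)$ with $\sum_{j,\ell}a_{ij}^{(\ell)}(t)\le1$ arise from some FJ-MM. For convenience, the coefficients at times $t\le0$ are set equal to those at $t=1$.

Let $z$ and $y$ solve \eqref{eq:mm} and \eqref{eq:comp}, respectively, with $s=\mathbf 0$ and $z(t)=y(t)=\mathbf 1$ for $t\le t_0$. Put
\[
\Phi(t,t_0)=\|z(t)\|,\qquad \bar\Phi(t,t_0)=\|y(t)\|=\|\bar A(t)\cdots\bar A(t_0+1)\|.
\]
By positivity, $\Phi(t,t_0)$ is the largest distance at time $t$ between two solutions of \eqref{eq:mm} whose histories differ by at most $1$.

\begin{definition}
The FJ-MM is \emph{asymptotically stable} if $\Phi(t,t_0)\to0$ as $t\to\infty$ for every $t_0\ge0$. It is \emph{exponentially stable with rate} $\alpha>0$ if $\Phi(t,t_0)\le M(t_0)e^{-\alpha(t-t_0)}$ for all $t\ge t_0\ge0$, and \emph{uniformly} so if $M$ can be taken constant. The same terms apply to \eqref{eq:comp}, with $\bar\Phi$ in place of $\Phi$.
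\end{definition}

We use the standard representation of averaging by a backward random walk. From the position $(i,t)$, the walk steps to $(j,t-\ell)$ with probability $a_{ij}^{(\ell)}(t)$ and is absorbed at node $0$ with probability $a_{i0}(t)$. Then $z_i(t)$ is the probability that the walk from $(i,t)$ \emph{survives to $t_0$}, that is, reaches a position with time at most $t_0$.

\subsection{Assumptions and Main Use Cases}

The \emph{persistent graph} $\mc G_\infty$ on $\mc V$ has the arc $(i,j)$ if $\sum_{t\ge1}w_{ij}(t)=\infty$. The set of \emph{anchored} agents is
\[
\hat{\mc V}=\Big\{i:\ \sum\nolimits_{t\ge1}(1-\lambda_{ii}(t))=\infty\Big\}.
\]
For an interval $J\subseteq[1,\infty)$ and $S\subseteq\mc V$, define
\[
F_J(S,S')=\sum_{t\in J}\sum_{i\in S}\sum_{j\in S'}a_{ij}(t),\qquad D_J(S)=F_J\big(S,(\mc V\cup\{0\})\setminus S\big).
\]
Thus $D_J(S)$ is the weight that the group $S$ gives to outsiders and to innate opinions. We write $F_t$ and $D_t$ when $J=\{t\}$. The memory is measured by
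\[
\tau(r)=\sup_{i,t}\sum_{j\in\mc V}\sum_{\ell>r}a^{(\ell)}_{ij}(t),\qquad \eps(R)=\sum_{r\ge R}\tau(r).
\]

\begin{assumption}[Summable Memory Tail]\label{a:tail}
$\eps(0)<\infty$. Equivalently, the lags are dominated by one distribution with a finite mean.
\end{assumption}

\begin{assumption}[Self-Confident or Steady Agents]\label{a:self}
For some $\gamma\in(0,\frac12]$, every agent $i$ is of at least one of two types:
\begin{itemize}
\item \emph{self-confident}: $a_{ii}^{(1)}(t)+a_{i0}(t)\ge\gamma$ for all $t$ (this holds if $w^{(1)}_{ii}(t)\ge\gamma$);
\item \emph{steady}: for each $j\in\mc V\cup\{0\}$, either $a_{ij}(t)=0$ for all $t$, or $a_{ij}(t)\ge\gamma$ for all $t$.
\end{itemize}
\end{assumption}

\begin{assumption}[Balance]\label{a:bal}
There is $K\ge1$ such that, for every strongly connected component $C$ of $\mc G_\infty$, every nonempty $S\subsetneq C$ and every finite interval $J$,
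\begin{equation}\label{eq:bal}
F_J(C\setminus S,S)\le K\big(1+D_J(S)\big).
\end{equation}
\end{assumption}

In the following use cases, note that $a_{ij}\le w_{ij}$ and $D_t(S)\ge\sum_{i\in S,j\notin S}w_{ij}(t)$.

\begin{usecase}[Fixed Comparison Model]\label{uc:fixed}
Let $\Lambda$ and $W$ be constant, while the division of $W$ among the lags may vary. All agents are steady. Each nonempty $S\subsetneq C$ has an outgoing arc, so $D_t(S)$ is a positive constant and \eqref{eq:bal} holds. The model of~\cite[Theorem~1]{RZP} is the case of constant $W^{(1)},W^{(2)}$ and no further lags.
\end{usecase}

\begin{usecase}[Reciprocal Interactions]
Suppose that $W(\cdot)$ is approximately reciprocal~\cite{PFT}: for some $K$ and all $S$ and $J$,
\[
\sum_{t\in J}\sum_{i\notin S,\,j\in S}w_{ij}(t)\le K\Big(1+\sum_{t\in J}\sum_{i\in S,\,j\notin S}w_{ij}(t)\Big).
\]
This covers symmetric, doubly stochastic and cut-balanced weights. Assumption~\ref{a:bal} then holds for every sequence $\Lambda(\cdot)$.
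\end{usecase}

\begin{usecase}[Influential Agents Are Anchored]
If $\sum_{k\ne i}w_{ki}(t)\le K(1-\lambda_{ii}(t))$ for all $i$ and $t$, then Assumption~\ref{a:bal} holds without any reciprocity.
\end{usecase}

\section{Asymptotic Stability Criterion}\label{sec:stab}

For $\delta\in(0,1]$, call a finite interval $J$ a \emph{$\delta$-round} if $D_J(S)\ge\delta$ for every nonempty $S\subseteq\mc V$. A \emph{round} is a $1$-round. Let $\varphi_\delta(N)$ be the supremum of $\Phi(t,t_0)$ over the intervals $(t_0,t]$ that contain $N$ disjoint $\delta$-rounds, with $\sup\emptyset=0$ and $\varphi_\delta(N)=1$ for $N\le0$. Write $\varphi=\varphi_1$. These functions are nonincreasing. Rounds that are counted together are always disjoint, so deleting $R$ instants destroys at most $R$ of them. A similar rescaling of time is used for consensus in~\cite{MG}.

\subsection{Stability Criteria}

\begin{lemma}\label{lem:basic}
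Every FJ-MM has the following properties.
\begin{itemize}
\item[(a)] For all $b$ and $R\ge0$, the probability that the walk steps from a time greater than $b$ to a time at most $b-R$ is at most $\eps(R)$.
\item[(b)] $\Phi(t,t_0)\ge1-D_{(t_0,t]}(S)$ for every nonempty $S\subseteq\mc V$. The same holds for $\bar\Phi$.
\item[(c)] $\hat{\mc V}$ is globally reachable in $\mc G_\infty$ if and only if $D_{[1,\infty)}(S)=\infty$ for every nonempty $S\subseteq \mc V$.
\end{itemize}
\end{lemma}
\begin{proof}
At most one step starts at each time. Hence the probability in (a) is at most $\sum_{v>b}\tau(v-b+R-1)=\eps(R)$. Likewise, a walk started in $S$ leaves $S$ or is absorbed, by a step starting in $(t_0,t]$, with probability at most $D_{(t_0,t]}(S)$. This gives (b). Finally, $D_{[1,\infty)}(S)=\infty$ exactly when $S$ meets $\hat{\mc V}$ or an arc of $\mc G_\infty$ leaves $S$. Global reachability implies this for all nonempty $S$. For the converse, take $S$ to be the set of nodes reachable from a given node.
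\end{proof}

The next lemma is the main step. It shows that the distribution of the walk spreads over more and more nodes until a fixed fraction is absorbed. Sorting coordinates is a familiar device for cut-balanced systems~\cite{HT}, and lower bounds for the distribution of the undelayed walk are central in~\cite{TN,PFT}.

\begin{lemma}\label{lem:core}
Let Assumption~\ref{a:tail} hold, let all agents be self-confident, and let \eqref{eq:bal} hold with $C=\mc V$ for all nonempty $S$ and all $J$. Then $\varphi_\delta(N)\to0$ as $N\to\infty$, for every $\delta\in(0,1]$.
\end{lemma}
\begin{proof}
Start the walk at any position with time $b$. For $0\le t\le b$, let $\pi_j(t)$ be the probability of visiting $(j,t)$. Let $m_j(t)\ge\pi_j(t)$ be the probability that the first position with time at most $t$ has node $j$. Let $m_0(t)=1-\sum_{j\in\mc V}m_j(t)$ be the probability of not surviving to $t$. With $\pi_0=0$,
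\[
m_j(t-1)=m_j(t)-\pi_j(t)+\sum\nolimits_{i\in\mc V}\pi_i(t)a_{ij}(t),\qquad j\in\mc V\cup\{0\}.
\]
For nonempty $S\subseteq\mc V$, put $u(t)=1-\sum_{j\in S}m_j(t)$. An agent outside $S$ gives $S$ a weight of at most $\min\{1-\gamma,F_t(\mc V\setminus S,S)\}$. By \eqref{eq:elem},
\begin{equation}\label{eq:mass}
u(t-1)\ge e^{-F_t(\mc V\setminus S,S)/\gamma}\,u(t)+D_t(S)\min_{j\in S}\pi_j(t).
\end{equation}
Furthermore, for $R\ge1$, $t+R\le b$ and $j\in\mc V$,
\begin{equation}\label{eq:visit}
\pi_j(t)+m_0(t)\ge\gamma^R\big(m_j(t+R)-\eps(R)\big).
\end{equation}
Indeed, by Lemma~\ref{lem:basic}(a), the first position with time at most $t+R$ has node $j$ and time greater than $t$ with probability at least $m_j(t+R)-\eps(R)$. From there, by self-confidence, the walk visits $(j,t)$ or fails to survive to $t$ with probability at least $\gamma^R$.

\textbf{Claim.} For $k=1,\dots,n+1$ there are $N_k$ and $c_k>0$, independent of the starting position, with this property: if $(t,b]$ contains $N_k$ $\delta$-rounds, then $m_0(t)\ge c_k$ or at least $k$ agents have $m_j(t)\ge c_k$.

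For $k=1$, take $N_1=0$ and $c_1=1/(n+1)$. Assume the claim for some $k\le n$. Choose $R\ge1$ with $\eps(R)\le c_k/2$, and set
\[
N_{k+1}=N_k+R+1,\qquad q=\gamma^Rc_k/4,\qquad \nu=e^{-(K(n+2)+nR)/\gamma}.
\]
Let $(t,b]$ contain $N_{k+1}$ $\delta$-rounds, and let $S$ consist of $k$ agents with the largest $m_j(t)$. Let $t'>t$ be the first time with $D_{(t,t']}(S)\ge\delta$. It is no later than the end of the earliest $\delta$-round. Hence $t'+R\le b$, and the induction hypothesis applies at every $v\in[t,t'+R]$. By minimality, $D_{(t,t']}(S)\le n+1$. So \eqref{eq:bal} gives
\[
F_{(t,t'+R]}(\mc V\setminus S,S)\le K(n+2)+nR,
\]
and the product of the exponential factors in \eqref{eq:mass} over $(t,t'+R]$ is at least $\nu$.

If $u(v)\ge q$ for some $v\in[t,t'+R]$, then \eqref{eq:mass} gives $u(t)\ge\nu q$. Otherwise, node $0$ and all agents outside $S$ have mass below $q<c_k$ throughout this interval. The induction hypothesis then forces $m_j(v)\ge c_k$ there for all $j\in S$. By \eqref{eq:visit}, $\pi_j(v)\ge\gamma^Rc_k/2-q=q$ for $j\in S$ and $v\in(t,t']$. Iterating \eqref{eq:mass} gives $u(t)\ge\nu q\delta$.

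In both cases, some node $j\notin S$ has $m_j(t)\ge c_{k+1}:=\nu q\delta/(n+1)$. Either $j=0$, or all $k+1$ agents of $S\cup\{j\}$ have at least this mass. This proves the claim.

For $k=n+1$, the claim says that $\varphi_\delta(N_{n+1})\le1-c_{n+1}$. Now let $R$ be arbitrary, and split an interval with $N+R+N_{n+1}$ $\delta$-rounds just before its last $N_{n+1}$. The Markov property and Lemma~\ref{lem:basic}(a) yield
\[
\varphi_\delta(N+R+N_{n+1})\le(1-c_{n+1})\varphi_\delta(N)+\eps(R).
\]
Thus $\lim_N\varphi_\delta(N)\le\eps(R)/c_{n+1}$ for every $R$, and the limit is zero.
\end{proof}

Next we eliminate the steady agents, by treating the time spent among them as additional memory. For a component $C$ of $\mc G_\infty$, define $\psi_C(N)$ like $\varphi(N)$, but for the event that a walk started in $C$ survives to $t_0$ without leaving $C$.

\begin{lemma}\label{lem:comp}
Let Assumptions~\ref{a:tail}--\ref{a:bal} hold and let $\hat{\mc V}$ be globally reachable in $\mc G_\infty$. Then $\psi_C(N)\to0$ for every strongly connected component $C$.
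\end{lemma}
\begin{proof}
Regard steps out of $C$ as absorption. This preserves Assumption~\ref{a:self} and the numbers $D_t(S)$ for $S\subseteq C$. Let $C_0$ be the set of self-confident agents in $C$, and let $C_1=C\setminus C_0$. The arcs with $a_{ij}>0$ that start in $C_1$ do not depend on time and have weight at least $\gamma$.

For $j\in C_1$, let $\Gamma(j)$ be the set of nodes at which a path of such arcs from $j$ can first meet $C_0\cup\{0\}$. It is nonempty, since otherwise the nodes reachable from $j$ would form a set with $D_t\equiv0$, contrary to Lemma~\ref{lem:basic}(c). From any position with node $j$, each element of $\Gamma(j)$ is the first node of $C_0\cup\{0\}$ met, within $n$ steps, with probability at least $\gamma^n$. For $j\in C_0\cup\{0\}$, put $\Gamma(j)=\{j\}$.

Cut the walk into \emph{legs}, each ending at the next visit to $C_0\cup\{0\}$. The \emph{duration} of a leg is the sum of its lags. From any starting position, a leg has at least $k$ steps with probability at most $M\theta^k$, for some constants $M$ and $\theta<1$. If its duration exceeds $r$, then for some $k$ its $k$th lag exceeds $r/(k(k+1))$. Hence the duration exceeds $r$ with probability at most
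\[
\tau'(r):=\sum_{k\ge1}M\theta^k\,\tau\Big(\Big\lfloor\frac r{k(k+1)}\Big\rfloor\Big),\qquad\text{where}\quad\sum_{r\ge0}\tau'(r)=M\eps(0)\sum_{k\ge1}k(k+1)\theta^k<\infty.
\]
The legs that start in $C_0$ are therefore the steps of a reduced FJ-MM on $C_0$, which satisfies Assumption~\ref{a:tail} and has only self-confident agents. We mark its quantities with primes.

For nonempty $S\subseteq C_0$, let $\bar S=\{j\in C:\Gamma(j)\subseteq S\}$. Then
\[
D'_t(S)\ge\gamma^nD_t(\bar S),\qquad F'_t(C_0\setminus S,S)\le\frac n\gamma F_t(C\setminus\bar S,\bar S).
\]
For the first inequality, no arc from $\bar S\cap C_1$ leaves $\bar S$, and a leg whose first step leaves $\bar S$ ends outside $S$ with probability at least $\gamma^n$. For the second, if some arc leads from $C_1\setminus\bar S$ into $\bar S$, the right-hand side is at least $n$. If there is no such arc, a leg from $C_0\setminus S$ to $S$ must enter $\bar S$ at its first step.

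So the reduced model satisfies \eqref{eq:bal} on all of $C_0$, with constant $Kn\gamma^{-n-1}$, and every round is a $\gamma^n$-round for it. By Lemma~\ref{lem:core}, $\varphi'_{\gamma^n}(N)\to0$; we set $\varphi'_{\gamma^n}=0$ if $C_0$ is empty.

Let $(t_0,t]$ contain $N+2R$ rounds, with $N,R\ge1$. Survival to $t_0$ requires one of three events:
\begin{itemize}
\item the first leg lasts longer than $R$;
\item it lasts at most $R$, and the reduced walk from its endpoint survives to $t_0+R$;
\item some leg starts at a time greater than $t_0+R$ and reaches a time at most $t_0$.
\end{itemize}
Bounding the last event as in Lemma~\ref{lem:basic}(a), we obtain
\[
\psi_C(N+2R)\le\tau'(R)+\varphi'_{\gamma^n}(N)+\sum\nolimits_{r\ge R}\tau'(r),
\]
which tends to zero as $N,R\to\infty$.
\end{proof}

\begin{theorem}\label{th:criterion}
Under Assumptions~\ref{a:tail}--\ref{a:bal}, these three properties are equivalent:
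\begin{itemize}
\item[(i)] the FJ-MM \eqref{eq:mm} is asymptotically stable;
\item[(ii)] the comparison model \eqref{eq:comp} is asymptotically stable;
\item[(iii)] $\hat{\mc V}$ is nonempty and globally reachable in $\mc G_\infty$.
\end{itemize}
Suppose that they hold. Then $\varphi(N)\to0$, and $\varphi$ decays geometrically if $\tau$ does. If \eqref{eq:comp} has a solution $x^*$ with $\sum_t\|x^*(t)-x^*(t-1)\|<\infty$, then all solutions of both models converge to $\lim_t x^*(t)$. In particular, for constant $\Lambda$ and $W$ they converge to $(I-\bar A)^{-1}(I-\Lambda)s$.
\end{theorem}
\begin{proof}
\textbf{Necessity of (iii).} If (iii) fails, Lemma~\ref{lem:basic}(c) gives a nonempty $S$ and a time $t_0$ with $D_{(t_0,\infty)}(S)\le\frac12$. By Lemma~\ref{lem:basic}(b), both (i) and (ii) fail.

\textbf{Sufficiency of (iii).} Let $B<\infty$ be the total weight, over $t\ge1$, of the arcs that are not in $\mc G_\infty$. The expected number of steps along these arcs at positive times is at most $B$. Between such steps, the walk changes its component at most $n-1$ times. So the expected number of changes of component is at most $n(B+1)$.

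Let $(t_0,t]$ consist of $M$ consecutive blocks, each containing $N+R$ rounds, with $N,R\ge1$. If the walk survives to $t_0$, then for each block $(b',b]$ one of the following occurs:
\begin{itemize}
\item a step leads from a time greater than $b$ to a time at most $b-R$;
\item the first position in the block has time greater than $b-R$, and the walk survives from it to $b'$ within one component;
\item a step starting in the block changes the component.
\end{itemize}
Summing the probabilities over the blocks and dividing by $M$ gives
\[
\varphi\big(M(N+R)\big)\le\eps(R)+\max_C\psi_C(N)+\frac{n(B+1)}M.
\]
By Lemma~\ref{lem:comp}, $\varphi(N)\to0$. By Lemma~\ref{lem:basic}(c), every half-line contains infinitely many disjoint rounds, so (i) holds. The comparison model is itself an FJ-MM that satisfies the assumptions and (iii), so (ii) holds too.

\textbf{Geometric decay.} Let $\eps(r)=O(q^r)$ with $0<q<1$. Suppose that $(t_0,b]$ contains $N\ge1$ rounds and $(b,t]$ contains $N'\ge1$ rounds. The first position with time at most $b$ has time $b-r$ with probability at most $\min\{\varphi(N'),\eps(r)\}$. Hence
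\[
\varphi(N+N')\le\sum\nolimits_{r\ge0}\min\{\varphi(N'),\eps(r)\}\,\varphi(N-r).
\]
By dominated convergence, we can fix $N'$ with $\sum_r\min\{\varphi(N'),\eps(r)\}q^{-r/2}\le\frac12$. Put $\theta=\max\{q^{1/2},2^{-1/N'}\}$. The bound $\varphi(N)\le\theta^{N-N'}$ is trivial for $N\le N'$. It follows for all $N$ by induction, because the recursion gives $\varphi(N+N')\le\frac12\theta^{N-N'}\le\theta^N$.

\textbf{The limit.} Extend $x^*$ as a constant before its initial time, and let $x$ solve \eqref{eq:mm}. After both initial times, $e=x-x^*$ satisfies the homogeneous FJ-MM with the additional input
\[
f(t)=\Lambda(t)\sum_\ell W^{(\ell)}(t)\big(x^*(t-\ell)-x^*(t-1)\big),\qquad\|f(t)\|\le\sum_{r\ge1}\tau(r)\|x^*(t-r)-x^*(t-r-1)\|.
\]
This input is summable. For large $b$ and $t>b$, we have $\|e(t)\|\le\Phi(t,b)\sup_{v\le b}\|e(v)\|+\sum_{v>b}\|f(v)\|$. Letting $t\to\infty$ and then $b\to\infty$ gives $e(t)\to0$. The solutions of \eqref{eq:comp} approach $x^*$ by (ii). For constant $\Lambda$ and $W$, (ii) makes $I-\bar A$ invertible, and we take $x^*$ to be the equilibrium.
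\end{proof}

\begin{corollary}\label{cor:uniform}
Let Assumption~\ref{a:self} hold and let $\tau$ decay geometrically. Then uniform exponential stability of either model is equivalent to the existence of $T$ such that every interval of length $T$ is a round.
\end{corollary}
\begin{proof}
If $\Phi(t_0+T,t_0)\le\frac12$ for all $t_0$, then every interval of length $2T$ is a round by Lemma~\ref{lem:basic}(b). The same holds for $\bar\Phi$. Conversely, if all intervals of length $T$ are rounds, then $1+D_J(S)\ge|J|/T$. Hence (iii) holds, and so does \eqref{eq:bal} with $K=nT$. Theorem~\ref{th:criterion}, applied to each model, gives geometric decay in $\lfloor(t-t_0)/T\rfloor$.
\end{proof}

In Use Case~\ref{uc:fixed}, $D_t(S)$ is constant, so the condition of Corollary~\ref{cor:uniform} coincides with (iii). This recovers~\cite[Theorem~1]{RZP} in full. For bounded memory and self-confident agents, the corollary is a counterpart of the known uniform connectivity criteria~\cite{Blondel,PC}.

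\begin{corollary}[Random Memory]\label{cor:random}
Let $\Lambda(\cdot)$ be deterministic, and let the random families $(W^{(\ell)}(t))_{\ell\ge1}$, $t\ge1$, be independent. Suppose that the mean model, with matrices $\E W^{(\ell)}(t)$, satisfies Assumptions~\ref{a:tail}--\ref{a:bal}. Then \eqref{eq:mm} is almost surely asymptotically stable if and only if the mean model satisfies (iii).
\end{corollary}
\begin{proof}
By independence, $\E z$ solves the mean model. Necessity follows from bounded convergence and Theorem~\ref{th:criterion}. Conversely, (iii) gives $\E z(t)\to0$. For $b\ge t_0$ and $R\ge1$, stopping the walk at its first position with time at most $b$ shows that
\[
\sup_{t>b}\|z(t)\|\le\sum_{b-R<v\le b}\mathbf 1^\top z(v)+\sum_{v>b}\ \sum_{i,j\in\mc V}\ \sum_{\ell\ge v-b+R}a^{(\ell)}_{ij}(v).
\]
Take expectations and let $b\to\infty$. This gives $\E\limsup_t\|z(t)\|\le n\eps(R)$ for every $R$, where $\eps$ belongs to the mean model.
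\end{proof}

\subsection{Examples}

The following examples show that Assumptions~\ref{a:tail} and~\ref{a:self} cannot be omitted. Example~\ref{ex:sharp} does the same for Assumption~\ref{a:bal}.

\begin{example}[Every Infinite Mean Fails]\label{ex:tail}
Let $(\beta_\ell)_{\ell\ge1}$ be any probability distribution with $\beta_1>0$ and infinite mean. Take $n=1$ and $w^{(\ell)}(t)=\beta_\ell$. Let $u(r)$ be the probability that some partial sum of independent lags with this distribution equals $r$. The renewal theorem states that $u(r)\to0$ when the mean is infinite~\cite[Ch.~XIII]{Feller}. We can thus choose $0<t_1<b_1<t_2<b_2<\cdots$ with $\sum_{l\le k}u(b_k-t_l)\le\frac12$ for all $k$. Set $\lambda(t)=0$ at the times $t_k$, and $\lambda(t)=1$ otherwise. Assumptions~\ref{a:self} and~\ref{a:bal} hold, as do (ii) and (iii). Yet $\Phi(b_k,0)\ge\frac12$ for all $k$. Every nonincreasing non-summable bound on $\tau(r)$, $r\ge1$, dominates the tail of such a distribution, so no such bound suffices.
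\end{example}

\begin{example}[Neither Self-Confident nor Steady]
Let $n=1$ and $x(t)=\lambda(t)x(t-2)$, with $\lambda(t)=\frac12$ for even $t$ and $\lambda(t)=1$ for odd $t$. The comparison model is uniformly exponentially stable, but $z(t)=1$ at all odd times.
\end{example}

\section{Convergence Rate}\label{sec:rate}

We now drop the balance condition and compare $\Phi$ with $\bar\Phi$ directly. This section uses only the following assumption.

\begin{assumption}\label{a:rate}
For some $L\ge1$ and $\gamma\in(0,\frac12]$, we have $W^{(\ell)}(t)=0$ for $\ell>L$ and $a^{(1)}_{ii}(t)\ge\gamma$, for all $i$ and $t$.
\end{assumption}

\subsection{A Comparison Inequality}

We bound the ratio $y_i/z_i^p$ from below, for a large exponent $p$. Where $z$ fluctuates along the walk by much less than $1/p$, the difference between old and current opinions hardly affects $z^p$. Where it fluctuates by much more, the convexity of $z^p$ compensates for this difference. A loss arises only when the fluctuations are near the level $1/p$ or cross it, and this is rare for a suitable $p$. We find such a $p$ by averaging over the level, as in co-area arguments.

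After a time shift, we may take $t_0=0$. Note that $\mathbf 0<y(t),z(t)\le\mathbf 1$. For integers $b\le t$, run the walk from $(i,t)$ to its first position $(j,v)$ with $v\le\max\{b,0\}$. Put $X^b_{i,t}=z_j(v)$, or $X^b_{i,t}=0$ if the walk is absorbed earlier. Then $\E X^b_{i,t}=z_i(t)$. Define
\[
g_i(t,\zeta)=\sup_{b\le t}\frac{\E\,|X^b_{i,t}/\zeta-1|}{t-b+1},\qquad d_{ij}(t)=\inf_{\zeta>0}\max\{g_i(t,\zeta),g_j(t,\zeta)\}.
\]
The numbers $d_{ij}(t)$ vanish for $t\le0$ and do not depend on $p$.

\begin{lemma}\label{lem:d}
Let Assumption~\ref{a:rate} hold, and put $c_1=L(L+1)(2/\gamma)^L$. For $t\ge1$ and $i,j\in\mc V$:
\begin{itemize}
\item[(a)] $d_{ij}(t)\ge\frac\gamma2d_{ij}(t-1)$;
\item[(b)] $a_{ij}(t)\,d_{ij}(t-L)\le c_1d_{ii}(t)$ and $a_{i0}(t)\le2d_{ii}(t)$;
\item[(c)] $z_j(t-1)/z_i(t)\ge1-2d_{ij}(t-1)-\frac4\gamma d_{ii}(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $b\le t-\ell$, condition on the first step going to $(j,t-\ell)$. Since $t-b+1\le(\ell+1)(t-\ell-b+1)$, we obtain
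\begin{equation}\label{eq:g}
g_i(t,\zeta)\ge\frac{a_{ij}^{(\ell)}(t)}{\ell+1}\,g_j(t-\ell,\zeta).
\end{equation}
In particular, $g_i(t,\zeta)\ge\frac\gamma2g_i(t-1,\zeta)$, which gives (a). This last inequality also holds for $t\le0$, where $g_i(t,\zeta)=|1/\zeta-1|$.

Choose $\ell\le L$ with $a^{(\ell)}_{ij}(t)\ge a_{ij}(t)/L$. These inequalities show that both $g_i(t-L,\zeta)$ and $a_{ij}(t)g_j(t-L,\zeta)$ are at most $c_1g_i(t,\zeta)$. The choice $b=t-1$ shows that $g_i(t,\zeta)\ge a_{i0}(t)/2$. Taking infima over $\zeta$ gives (b).

If $u,v>0$ satisfy $|u/\zeta-1|\le g$ and $|v/\zeta-1|\le g$, then $v/u\ge1-2g$. The choice $b=t$ gives $|z_i(t)/\zeta-1|\le g_i(t,\zeta)$ at every time. Consequently,
\[
\frac{z_j(t-1)}{z_i(t-1)}\ge1-2d_{ij}(t-1),\qquad\frac{z_i(t-1)}{z_i(t)}\ge1-\frac4\gamma d_{ii}(t),
\]
where the second bound uses $g_i(t-1,\zeta)\le\frac2\gamma g_i(t,\zeta)$. If both right-hand sides are nonnegative, multiplying gives (c). Otherwise (c) is trivial.
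\end{proof}

For $p\ge2$, with the convention $1/0=\infty$, put
\[
\mu_p(t)=\min_{i\in\mc V,\ v\le t}\frac{y_i(v)}{z_i(v)^p},\qquad\omega_p(u,v)=\min\Big\{1,\ pu,\ \frac1{pv}\Big\},
\]
\[
\Omega_p(t)=\sum_i\omega_p\big(d_{ii}(t),d_{ii}(t)\big)+\sum_{i,j}\omega_p\big(d_{ij}(t-1),d_{ij}(t-L)\big).
\]
Note that $\mu_p(0)=1$.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{a:rate}, there is $c_2=c_2(L,\gamma)$ such that, for all $p\ge2$ and $t\ge1$,
\[
\mu_p(t)\ge\mu_p(t-1)\max\{\gamma^L,\ 1-c_2\Omega_p(t)\}.
\]
\end{lemma}
\begin{proof}
Fix $i$ and write $\mu=\mu_p(t-1)$. It suffices to prove the stated lower bound for $y_i(t)/z_i(t)^p$.

Since $y(v)\ge\gamma y(v-1)$, the sequence $\tilde y(v)=\gamma^{-v}y(v)$ is nondecreasing. Hence, for $v\ge1$,
\[
\tilde y(v)\ge\bar A(v)\tilde y(v-1)\ge\Lambda(v)\sum\nolimits_\ell W^{(\ell)}(v)\tilde y(v-\ell).
\]
Let $0\le b<t$ and $h=t-b$. Iterate this inequality along the walk up to its first position $(j,v)$ with $v\le b$. This gives $y_i(t)\ge\E[\gamma^{t-v}y_j(v)]$, where absorption contributes zero. As $1\le t-v\le h+L-1\le Lh$, we obtain
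\begin{equation}\label{eq:mimic}
\frac{y_i(t)}{z_i(t)^p}\ge\mu\,\gamma^{Lh}\,\E Z^p,\qquad Z:=\frac{X^b_{i,t}}{z_i(t)},\qquad\E Z=1.
\end{equation}
For $h=1$, Jensen's inequality gives the lower bound $\mu\gamma^L$. To prove the other bound, put $Q=16L\log(1/\gamma)>2$ and distinguish two cases.

\textbf{Case 1: $p\,d_{ii}(t)>Q$.} Then $g_i(t,z_i(t))>Q/p$, so $\E|Z-1|>Q(h+1)/p$ for some $b$. Necessarily $b<t$. We may take $b\ge0$, since $X^b_{i,t}=X^0_{i,t}$ for $b<0$. Let
\[
\eta=\E(Z-1)_+=\E(1-Z)_+=\tfrac12\E|Z-1|\le1.
\]
Then $p\eta>Q(h+1)/2>2$. By convexity, $Z^p\ge p(1+\eta/2)^{p-1}(Z-1-\eta/2)_+$, and the last factor has mean at least $\eta/2$. Therefore
\[
\E Z^p\ge\frac{p\eta}2\Big(1+\frac\eta2\Big)^{p-1}\ge e^{p\eta/8}\ge e^{Qh/16}=\gamma^{-Lh}.
\]
By \eqref{eq:mimic}, $y_i(t)/z_i(t)^p\ge\mu$.

\textbf{Case 2: $p\,d_{ii}(t)\le Q$.} We use the recursion for $y$, the inequality $\xi^p\ge\max\{0,1-p(1-\xi)\}$ for $\xi\ge0$, and Lemma~\ref{lem:d}(c):
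\[
\frac{y_i(t)}{\mu z_i(t)^p}\ge\sum_{j\in\mc V}a_{ij}(t)\Big(\frac{z_j(t-1)}{z_i(t)}\Big)^p\ge1-a_{i0}(t)-\frac{4p}\gamma d_{ii}(t)-\sum_{j\in\mc V}a_{ij}(t)\min\{1,2p\,d_{ij}(t-1)\}.
\]
By Lemma~\ref{lem:d}(b) and the hypothesis of this case,
\[
a_{i0}(t)\le p\,d_{ii}(t)\le Q^2\omega_p\big(d_{ii}(t),d_{ii}(t)\big),\qquad a_{ij}(t)\le\min\Big\{1,\frac{c_1Q}{p\,d_{ij}(t-L)}\Big\}.
\]
So the $j$th term of the last sum is at most $c_1Q\,\omega_p(d_{ij}(t-1),d_{ij}(t-L))$. The lemma follows with $c_2=(1+4/\gamma)Q^2+c_1Q$.
\end{proof}

\begin{theorem}\label{th:rate}
Under Assumption~\ref{a:rate}, there is a constant $c=c(n,L,\gamma)$ such that, for all $t\ge t_0\ge0$ and all $p\ge2$,
\begin{equation}\label{eq:main}
\Phi(t,t_0)^p\le\exp\Big(c+\frac{c\,(t-t_0)}{\log p}\Big)\,\bar\Phi(t,t_0).
\end{equation}
The inequality also holds for each agent, with $z_i(t)$ and $y_i(t)$ in place of $\Phi$ and $\bar\Phi$.
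\end{theorem}
\begin{proof}
Let $t_0=0$ and denote the final time by $T$. If $p<e^2$, the bound $\mu_p(T)\ge\gamma^{LT}$ from Lemma~\ref{lem:step} suffices, provided that $c\ge2L\log(1/\gamma)$. So let $H=\log p\ge2$. By Lemma~\ref{lem:step} and \eqref{eq:elem},
\begin{equation}\label{eq:loss}
-\log\mu_{e^\sigma}(T)\le c_2\gamma^{-L}\sum_{t=1}^T\Omega_{e^\sigma}(t)\qquad\text{for all real }\sigma\in[1,H].
\end{equation}

Let $\kappa(u)$ be the point of $[1,H]$ nearest to $-\log u$, with $\kappa(0)=H$. For $\sigma\in[1,H]$, the value $\omega_{e^\sigma}(u,v)$ is at most $e^{\sigma-\kappa(u)}$ if $\sigma<\kappa(u)$. It is at most $e^{\kappa(v)-\sigma}$ if $\sigma>\kappa(v)$, and it never exceeds $1$. Hence
\[
\int_1^H\omega_{e^\sigma}(u,v)\,d\sigma\le2+\big(\kappa(v)-\kappa(u)\big)_+.
\]
The sequence $\kappa_{ij}(t)=\kappa(d_{ij}(t))$ is constant for $t\le0$ and stays in $[1,H]$. By Lemma~\ref{lem:d}(a), it increases by at most $\log(2/\gamma)$ per step. Its decreases up to time $T$ thus add up to at most $H+T\log(2/\gamma)$. Each one-step decrease enters at most $L$ of the differences below, so
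\[
\sum_{t=1}^T\big(\kappa_{ij}(t-L)-\kappa_{ij}(t-1)\big)_+\le L\big(H+T\log(2/\gamma)\big).
\]
It follows that
\[
\int_1^H\sum_{t=1}^T\Omega_{e^\sigma}(t)\,d\sigma\le2(n+n^2)T+n^2L\big(H+T\log(2/\gamma)\big).
\]
The range of integration has length at least $H/2$. By \eqref{eq:loss}, some $\sigma\in[1,H]$ satisfies $-\log\mu_{e^\sigma}(T)\le c(1+T/H)$, with $c$ depending only on $n$, $L$ and $\gamma$. Since $z_i(T)\le1$ and $e^\sigma\le p$,
\[
z_i(T)^p\le z_i(T)^{e^\sigma}\le e^{c(1+T/H)}y_i(T).
\]
Maximizing over $i$ gives \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{a:rate} hold, and let $c$ be the constant in Theorem~\ref{th:rate}.
\begin{itemize}
\item[(a)] If the comparison model is exponentially stable with rate $\alpha$, not necessarily uniformly, then the FJ-MM is exponentially stable with rate $\frac\alpha4e^{-2c/\alpha}$.
\item[(b)] The FJ-MM is asymptotically stable if, for every $t_0$,
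\begin{equation}\label{eq:threshold}
\liminf_{t\to\infty}\frac{\log t}t\,\log\frac1{\bar\Phi(t,t_0)}>c.
\end{equation}
\end{itemize}
\end{corollary}
\begin{proof}
For (a), take $p=2e^{2c/\alpha}$ in \eqref{eq:main}. This gives $\Phi(t,t_0)^p\le e^cM(t_0)e^{-\alpha(t-t_0)/2}$.

For (b), fix $t_0$. Choose $c'>c$ below the limit inferior, and choose $\beta\in(c/c',1)$. With $p=t^\beta$, we get for large $t$
\[
\log\Phi(t,t_0)\le ct^{-\beta}-\Big(c'-\frac c\beta\Big)\frac{t^{1-\beta}}{\log t}\longrightarrow-\infty.\qedhere
\]
\end{proof}

\subsection{Sharpness}

Both parts of Corollary~\ref{cor:rate} have the correct order, already for two agents and one step of memory.

\begin{example}\label{ex:sharp}
Take times $2=t_1<t_2<\cdots$ with gaps $\Delta_k=t_{k+1}-t_k\ge2$. With $s=\mathbf 0$, let
\[
x_1(t)=\begin{cases}\frac12x_1(t-1)+\frac12x_2(t-2),&t\in\{t_1,t_2,\dots\},\\ x_1(t-1),&\text{otherwise},\end{cases}
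\qquad x_2(t)=\lambda(t)\,\frac{x_1(t-1)+x_2(t-1)}2.
\]
Here $\lambda(t)=\frac12$ at the times $t_k-1$, and $\lambda(t)=1$ otherwise. Assumption~\ref{a:rate} holds with $L=2$ and $\gamma=\frac14$.

In the comparison model, $y_2(t_k-1)\le\frac12\|y(t_k-2)\|$, and hence $\|y(t_k)\|\le\frac34\|y(t_k-2)\|$, whenever $t_k\ge t_0+2$. Thus
\[
\bar\Phi(t,t_0)\le(3/4)^{\#\{k\ge1:\ t_0+2\le t_k\le t\}}.
\]
In the FJ-MM started at time $0$, $z_1$ equals a constant $\xi_k$ on $[t_k,t_{k+1})$, with $\xi_1=1$. Agent~2 averages with this constant $\Delta_k-2$ times, so $z_2(t_{k+1}-2)\ge(1-2^{2-\Delta_k})\xi_k$. Therefore
\[
\xi_{k+1}\ge(1-2^{1-\Delta_k})\,\xi_k.
\]
Put $c_0=\log2\cdot\log(4/3)$ and consider two choices of gaps.

If $\Delta_k=m$ for all $k$, the comparison model has rate $\alpha=\log(4/3)/m$. The rate of the FJ-MM is at most $-\frac1m\log(1-2^{1-m})\le2^{1-m}=2e^{-c_0/\alpha}$. The exponential loss in Corollary~\ref{cor:rate}(a) is therefore unavoidable.

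If $\Delta_k=2+\lceil2\log_2k\rceil$, then $t_k\sim2k\log_2k$, and the left-hand side of \eqref{eq:threshold} is at least $c_0/2$ for every $t_0$. However, $\xi_k\ge\prod_{l\ge1}(1-\frac1{2l^2})>0$, so the FJ-MM is not asymptotically stable. Thus $c$ cannot be replaced by $0$ in \eqref{eq:threshold}. This model satisfies Assumptions~\ref{a:tail} and~\ref{a:self}, so Assumption~\ref{a:bal} cannot be omitted from Theorem~\ref{th:criterion}.
\end{example}

With constant coefficients, memory never improves the rate~\cite[Proposition~2]{RZP}. With time-varying coefficients it can, and the converse of Corollary~\ref{cor:rate}(a) is false.

\begin{example}
Let $n=3$, and let $\Lambda(t)=W^{(1)}(t)=I$ for $t\le4$. Let $f_k\in\{1,2\}$ alternate with $k$. During the phase $(2^k,2^{k+1}]$, $k\ge2$, agent $f_k$ has susceptibility $1$ and the other two have susceptibility $\frac12$. The influence weights are $W^{(1)}(t)=I$, with two exceptions:
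\begin{itemize}
\item at $t=2^k+1$, agent~3 moves weight $\frac12$ to $x_{f_{k-1}}(t-1)$;
\item at $t=2^k+2$, agent $f_k$ moves weight $\frac12$ to $x_3(t-2)$.
\end{itemize}
In the comparison model, $y_{f_k}(2^{k+1})\ge\frac18y_{f_{k-1}}(2^k)$, so the decay is at best polynomial.

In the FJ-MM, fix $t_0$ and take $k$ large. Both $z_3$ and $z_{f_k}$ are halved at each of the last $2^{k-1}-2$ steps of phase $k-1$. So they are at most $2^{2-2^{k-1}}$ at time $2^k$. Agent $f_k$ retains this bound throughout phase $k$, because its only input is $z_3(2^k)$. The other two opinions are halved at each step after the second, so all three satisfy the bound at the last two instants of phase $k$, and hence at all later times. It follows that $\Phi(t,t_0)\le4\cdot2^{-t/8}$ for large $t$.
\end{example}

\section{Conclusion}\label{sec:concl}

The comparison principle of~\cite{RZP} extends to time-varying networks in two ways. Under Assumptions~\ref{a:tail}--\ref{a:bal}, the full equivalence survives however slowly the comparison model converges. Under Assumption~\ref{a:rate} alone, stability passes to the FJ-MM when $\log(1/\bar\Phi)$ eventually exceeds a sufficiently large multiple of $t/\log t$, and this order is optimal.

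We have not determined the best constant in \eqref{eq:threshold} or its dependence on $n$, $L$ and $\gamma$. The constants in Theorem~\ref{th:criterion} deteriorate rapidly with $n$, and we have not tried to optimize them. It also remains open whether \eqref{eq:main} extends to unbounded, geometrically fading memory.

\end{document}
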